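# Asymptotically Tight Bounds for GSEMO on Submodular Functions That Are Monotone on the Feasible Sets of a Partition Matroid

Claude

*Autonomous unpublished manuscript*

**Abstract.** Do and Neumann proved an approximation guarantee for the evolutionary algorithm GSEMO on submodular functions under partition matroid constraints. Their guarantee measures non-monotonicity on infeasible sets, which GSEMO never keeps. We study how far this dependence can be removed. Let $k$ be the number of blocks, $d$ the sum of their thresholds, and $D$ the ratio of $d$ to the smallest threshold.

For non-negative submodular functions that are monotone on feasible sets, the best ratio GSEMO guarantees in polynomial expected time is $(1+o(1))\ln\ln D/\ln D$ in terms of $D$, and $(1+o(1))/k$ in terms of $k$. GREEDY guarantees $1/2$ on the same class.

We also consider functions that are monotone on all sets of size at most $(1+\tau)d$, where $0\le\tau\le1$. Under a cardinality constraint, GREEDY achieves $1-e^{-\tau}(1+\tau^2)/2$. GSEMO cannot guarantee more in polynomial expected time. If larger sets may have negative values, neither can any algorithm with subexponentially many queries.

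## 1 Introduction

Runtime analysis has shown that simple multi-objective evolutionary algorithms match the guarantees of greedy algorithms on many submodular problems [2, 3]. The usual argument is that GSEMO keeps a good solution for each size and soon extends it by a greedy step.

Do and Neumann [1] carried this argument over to partition matroid constraints. Suppose there are $n$ elements and $k$ blocks, whose thresholds have sum $d$ and minimum $\bar d$. For non-negative submodular $f$, they showed that GSEMO finds in expected time $O(d^2n/k)$ a solution $X$ with

$$f(X)\ge\left(1-e^{-\bar d/d}\right)\left[f(OPT)-(\bar d-1)\epsilon_{d+\bar d}\right],\tag{1}$$

where $\epsilon_j=\max_{X,v:|X|<j}\{f(X\setminus\{v\})-f(X)\}$.

The term $\epsilon_{d+\bar d}$ involves infeasible sets. Do and Neumann suggest that non-monotonicity need not hurt if no negative gains occur on the solutions that GSEMO can hold. We determine asymptotically what GSEMO guarantees when $f$ is monotone only on feasible sets. We also study how far the factor and the index $d+\bar d$ in (1) can be improved.

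### 1.1 Related work

For monotone submodular functions, the greedy algorithm achieves $1-1/e$ under a cardinality constraint [4] and $1/2$ under a matroid constraint [5]. The ratio $1-1/e$ is attainable for every matroid [6] and is optimal with polynomially many queries [7]. Friedrich and Neumann [2] obtained it for GSEMO under a cardinality constraint.

Krause, Singh and Guestrin [8] observed that the greedy analysis for a cardinality constraint needs approximate monotonicity only on sets of size up to $2d$. Qian et al. [3] analyzed a variant of GSEMO on approximately monotone functions, and (1) builds on their work. Mualem and Feldman [9] study a different relaxation, which bounds the relative loss over all pairs of nested sets. Without any monotonicity, Feldman and Kuhnle [10] rule out ratios above $8/17$ under a matroid constraint. When submodularity is relaxed instead, Feldman and Ward [11] show that the greedy algorithm has no constant ratio under partition matroid constraints.

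The closest results concern monotone $k$-submodular functions, where $k$ denotes the block size. These correspond to functions defined only on the feasible sets of a partition matroid with unit thresholds. Greedy algorithms achieve $1/2$ there by an exchange argument [12, 13], which we reuse. Iwata, Tanigawa and Yoshida [14] proved that $1/2$ is asymptotically optimal, and the case $\tau=0$ of our Theorem 4(a) is a close relative of their result. They note that such functions need not extend to non-negative submodular functions on all subsets. Our oracle bounds use the hidden-set method of [7, 15, 16].

### 1.2 Our contribution

Our main result concerns non-negative submodular functions that are monotone on feasible sets. With $D=d/\bar d$, the best ratio that GSEMO guarantees in polynomial expected time is

$$(1+o(1))\frac{\ln\ln D}{\ln D}\quad\text{in terms of }D,\qquad\frac{1+o(1)}{k}\quad\text{in terms of }k$$

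(Theorems 1 and 3, Corollary 1). The first expression is much larger than the factor $1-e^{-1/D}\le1/D$ in (1). It still tends to zero, whereas GREEDY guarantees $1/2$. The reason is that the solutions kept by GSEMO need not be nested. If infeasible sets may have negative values, the failure also occurs with probability $1-o(1)$ within any given polynomial time.

Secondly, we consider functions that are monotone on all sets of size at most $(1+\tau)d$, for $\tau\in[0,1]$. Define

$$\rho(\tau)=1-\tfrac12e^{-\tau}(1+\tau^2).$$

This function increases strictly from $1/2$ to $1-1/e$.

- GREEDY achieves $\rho(\tau)$ under a cardinality constraint when $\tau d$ is an integer (Theorem 2).
- If larger sets may have negative values, no algorithm with subexponentially many queries guarantees more. For non-negative functions, no such algorithm guarantees more than $(0.617+\tau)/(1+\tau)$ (Theorem 4).
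- GSEMO cannot guarantee more than $\rho(\tau)$ in polynomial expected time, even for non-negative functions (Theorem 5).

Finally, with its additive term unchanged, the factor in (1) cannot be raised above $2\bar d/d$ (Theorem 5). When $\epsilon_{d+\bar d}=0$, GSEMO achieves $1/5$ in polynomial expected time for all thresholds (Theorem 1).

Section 2 gives the definitions. Section 3 proves the guarantees and Section 4 the lower bounds.

## 2 Preliminaries

### 2.1 Problem definition

A ground set $V$ of size $n$ is partitioned into blocks $B_1,\dots,B_k$ with integer thresholds $1\le d_i\le|B_i|$. A set $X$ is *feasible* if $|X\cap B_i|\le d_i$ for all $i$. We write $d=\sum_id_i$, $\bar d=\min_id_i$ and $D=d/\bar d$. The case $k=1$ is a cardinality constraint.

We use $X+v$ and $X-v$ for adding and removing an element, and put $f(v\mid X)=f(X+v)-f(X)$ and $a^+=\max\{a,0\}$. Throughout, $f:2^V\to\mathbb R$ has $f(\emptyset)\ge0$ and is *submodular*: $f(v\mid X)\ge f(v\mid Y)$ for $X\subseteq Y$ and $v\notin Y$. We call $f$ *non-negative* if it is so on all of $2^V$, as assumed in [1]. The goal is to maximize $f$ over feasible sets, and $OPT$ denotes an optimal solution.

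**Definition 1.** The function $f$ is *feasibly monotone* if $f(X)\le f(Y)$ whenever $X\subseteq Y$ and $Y$ is feasible. It is *monotone up to size $m$* if $f(X)\le f(Y)$ whenever $X\subseteq Y$ and $|Y|\le m$.

Thus $\epsilon_{d+\bar d}=0$ means monotonicity up to size $d+\bar d-1$. This implies monotonicity up to size $d$, which implies feasible monotonicity.

Our hard functions depend only on how many elements are chosen from each of several disjoint classes. Such a function is submodular if all its second differences in these counts, pure and mixed, are non-positive.

### 2.2 Algorithm descriptions

GREEDY starts from $\emptyset$ and repeatedly makes a feasible addition of largest gain, as long as that gain is positive.

We use GSEMO as in [1]. A feasible set $X$ *weakly dominates* a feasible set $Y$ if $f(X)\ge f(Y)$ and $|X|\le|Y|$. The domination is *strict* if one of the inequalities is strict. The population starts as $\{\emptyset\}$. Each iteration picks a uniformly random member and flips each of its $n$ bits independently with probability $1/n$. The offspring is discarded if it is infeasible or strictly dominated by a member. Otherwise it enters the population, and the members it weakly dominates are removed. Run time is the number of iterations.

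The population always contains $\emptyset$ and has at most $d+1$ members. Once a feasible set has been generated, it is weakly dominated by some member at all later times.

## 3 Approximation guarantees

Both algorithms are unaffected by subtracting $f(\emptyset)$ from $f$, and a ratio for the shifted function implies the same ratio for $f$. In this section we therefore assume $f(\emptyset)=0<f(OPT)$. By feasible monotonicity, we may also assume $|OPT\cap B_i|=d_i$ for all $i$. The following lemma is the progress argument of [1, 2].

**Lemma 1.** *Let $G>0$, $p\in\{1,2\}$, and let $g_0,\dots,g_{d-1}\ge0$ have sum at least $G$. Suppose that whenever $g_s>0$, every feasible $X$ with $|X|\le s$ and $f(X)<G$ can be changed by at most $p$ bit flips into a feasible $X'$ with $|X'|\le s+1$ and $f(X')\ge f(X)+g_s$. Then GSEMO reaches value $G$ in expected time at most $ed(d+1)n^p$.*

*Proof.* Let $J\le d$ be the largest index such that some member $X$ has $|X|\le J$ and $f(X)\ge g_0+\dots+g_{J-1}$. This index never decreases. If $f(X)<G$, then $J<d$, and $g_J>0$ by maximality. Selecting $X$ and producing $X'$ then increases $J$, and has probability at least $1/(e(d+1)n^p)$. At most $d$ increases are needed. ∎

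**Theorem 1.** *Let $f$ be submodular and feasibly monotone. GSEMO achieves*

*(a) ratio $1/(4R+\log_R(2D))$, for every integer $R\ge2$, in expected time $O(d^2n)$;*

*(b) ratio $1/(k+15k^{2/3})$ in expected time $O(d^2n)$;*

*(c) ratio $1/5$ in expected time $O(d^2n^2)$, if $f$ is monotone up to size $d$.*

*Proof.* In each part, let $G$ be the claimed ratio times $f(OPT)$. We apply Lemma 1, with $g_s=0$ unless stated otherwise.

Insert the elements of $OPT$ into $\emptyset$ in any order, and let $w(o)\ge0$ be the gain of $o$. Then $w(OPT)=f(OPT)$, and submodularity gives $f(A)\ge w(A)$ for $A\subseteq OPT$. If $X\cup A$ is feasible and $f(X)<G$, then

$$\sum_{o\in A}f(o\mid X)\ge f(X\cup A)-f(X)\ge w(A)-G.\tag{2}$$

(a) Let $W(j)$ be the weight of the $\min\{j,d\}$ heaviest elements of $OPT$. Put $s_i=R^i\lceil\bar d/2\rceil$, and let $h\ge0$ be least with $s_{h+1}\ge d$. Then $h\le\log_R(2D)$.

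If $|X|<s_0$, take the $s_0$ heaviest elements as $A$. Since $|X\cup A|\le\bar d$, inequality (2) allows
$$g_s=(W(s_0)-G)^+/s_0\qquad(0\le s<s_0).$$
If $|X|<s_i$ with $1\le i\le h$, start from the $\min\{s_{i+1},d\}$ heaviest elements. Discarding at most $|X\cap B_l|$ of them in each block $B_l$ gives a set $A$ with $X\cup A$ feasible. This allows
$$g_s=(W(s_{i+1})-W(s_i)-G)^+/s_{i+1}\qquad(s_{i-1}\le s<s_i).$$

Suppose $\sum_sg_s<G$. Then $W(s_0)<2G$, so $W(s_1)\le RW(s_0)<2RG$. Since $(s_i-s_{i-1})/s_{i+1}\ge1/(2R)$, we also have $W(s_{h+1})-W(s_1)-hG<2RG$. Hence $f(OPT)=W(s_{h+1})<(4R+h)G$, a contradiction.

(b) Put $v_i=w(OPT\cap B_i)$. If $|X\cap B_i|\le\delta d_i$, apply (2) to $OPT\cap B_i$ without its $|X\cap B_i|$ lightest elements. This gives a feasible addition of gain at least $((1-\delta)v_i-G)/d_i$, whenever that quantity is positive. If some $v_i\ge6G$, we can therefore take $g_s=2G/d_i$ for $s<d_i/2$.

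Otherwise $k+15k^{2/3}<6k$, so $\delta=k^{-1/3}$ is less than $1/3$. Call block $i$ *heavy* if $v_i\ge(1+3\delta)G$. The number $H$ of heavy blocks satisfies $k+15k^{2/3}\le(1+3\delta)k+6H$, so $H\ge\delta^{-2}$.

Number the heavy blocks so that $d_1\le\dots\le d_H$, and put $u_j=\delta(d_1+\dots+d_j)$. If $|X|<u_j$, some $i\le j$ has $|X\cap B_i|<\delta d_i$. Since $(1-\delta)(1+3\delta)\ge1+\delta$, some feasible addition gains at least $\delta G/d_j$. Define $g_s=\delta G/d_j$ for real $s\in[u_{j-1},u_j)$. This function is non-increasing, so its sum over the integers $s\ge0$ is at least its integral $H\delta^2G\ge G$.

(c) Let $X$ be feasible with $|X|<d/2$ and $f(X)<G$. Split $OPT$ into two parts of size at most $\lceil d/2\rceil$. Monotonicity up to size $d$ gives (2) for both parts, so $\sum_{o\in OPT\setminus X}f(o\mid X)\ge3G$.

In each block that $X$ fills, match the elements $o$ of $OPT\setminus X$ to distinct elements $u_o$ of $X\setminus OPT$. Swapping $u_o$ for $o$ gains at least $f(o\mid X)-f(u_o\mid X-u_o)$. In the other blocks, $o$ can simply be added. The terms $f(u\mid X-u)$ for $u\in X$ are non-negative and sum to at most $f(X)<G$. Hence one of these at most $d$ moves gains at least $2G/d$. Take $g_s=2G/d$ for $s<d/2$. ∎

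GREEDY builds a nested sequence of solutions, which permits a different analysis. Part (a) below is the exchange argument of [12, 13].

**Theorem 2.** *Let $f$ be submodular.*

*(a) If $f$ is feasibly monotone, GREEDY achieves ratio $1/2$.*

*(b) If $k=1$ and $f$ is monotone up to size $d+j$, for an integer $0\le j\le d$, GREEDY achieves ratio $\rho(j/d)$.*

*Proof.* Continue GREEDY until it has $d$ elements. This only adds elements of zero gain. Write $X_{i+1}=X_i+v_i$ and $\delta_i=f(v_i\mid X_i)$, with $X_0=\emptyset$. Let $\mathcal D$ consist of the feasible sets in (a), and of the sets of size at most $d+j$ in (b).

Suppose $i<d$ and $X_i\subseteq Z_i\in\mathcal D$. If $Z_i+v_i\in\mathcal D$, let this set be $Z_{i+1}$. Otherwise there is $o\in Z_i\setminus X_i$ with $Z_{i+1}:=Z_i-o+v_i\in\mathcal D$. Since $X_i+o$ is feasible, removing $o$ costs at most $f(o\mid X_i)\le\delta_i$. In both cases,

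$$X_{i+1}\subseteq Z_{i+1}\in\mathcal D,\qquad f(Z_{i+1})\ge f(Z_i)-\delta_i.\tag{3}$$

For (a), start with $Z_0=OPT$. Then $Z_d=X_d$, and (3) gives $f(X_d)\ge f(OPT)-f(X_d)$. This also proves (b) for $j=0$.

Now let $j\ge1$ and $\tau=j/d$. For $i\le j$ we have $f(X_i\cup OPT)\ge f(OPT)$. Thus $\delta_i\ge(f(OPT)-f(X_i))/d$ for $i<j$, and
$$0\le\Delta:=f(OPT)-f(X_j)\le e^{-\tau}f(OPT).$$
Start (3) with $Z_j=X_j\cup OPT$, and put $E_i=\Delta-2(f(X_i)-f(X_j))$. For $j\le i<d$,
$$E_i\le f(Z_i)-f(X_i)\le(d+j-i)\delta_i.$$
Since $E_{i+1}=E_i-2\delta_i$, it follows that
$$E_d\le\Delta\prod_{u=j+1}^d\left(1-\frac2u\right)\le\Delta\prod_{u=j+1}^d\left(1-\frac1u\right)^2=\tau^2\Delta.$$
Therefore $f(OPT)-f(X_d)=(\Delta+E_d)/2\le\frac12e^{-\tau}(1+\tau^2)f(OPT)$. ∎

## 4 Lower bounds

### 4.1 Setup for the hard instances

**Definition 2.** Let $O\subseteq V$. A family $\mathcal A$ of feasible sets disjoint from $O$ is an *$r$-barrier* if every feasible $S$ with $1\le|S\cap O|\le r$ is strictly dominated by a member of $\mathcal A$. A population is *sealed* if its members are disjoint from $O$ and every set in $\mathcal A$ is weakly dominated by one of them. The barrier is *reachable in $N$ steps* if some sequence of $N$ iterations, each adding one element outside $O$ to a current member, leads from $\{\emptyset\}$ to a sealed population.

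A sealed population stays sealed unless a mutation flips more than $r$ bits of $O$. In one iteration, this has probability at most

$$(|O|/n)^{r+1}.\tag{4}$$

A *dummy* is an element that never affects $f$. Adding dummies to a block preserves submodularity, non-negativity, both kinds of monotonicity, and $f(OPT)$.

**Lemma 2.** *Fix an integer $c\ge1$ and let $r$ be sufficiently large. Suppose an instance with $n_0\le cr$ elements has an $r$-barrier reachable in at most $cr$ steps. Add dummies until $n=r^{3c+2}$. Then GSEMO needs expected time at least $2^r=2^{n^{\Omega(1)}}$ to exceed the best value of a feasible set disjoint from $O$.*

*Proof.* The barrier remains a barrier after adding dummies. Call an iteration *relevant* if it flips an original bit, which has probability at most $n_0/n$. Other iterations leave a population without dummies unchanged.

A prescribed addition to a prescribed member has probability at least $1/(e(d+1)n)$. It is therefore the next relevant iteration with probability at least $1/(e(n_0+1)n_0)\ge r^{-3}$. So with probability at least $r^{-3cr}$, the population becomes sealed without ever meeting $O$. By (4), the expected time is at least $r^{-3cr}(n/n_0)^r\ge(r/c)^r\ge2^r$. ∎

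The next lemma is used only for the results that allow negative values.

**Lemma 3.** *Let $\mathcal D\subseteq2^V$ be closed under taking subsets. Suppose $f:\mathcal D\to[0,M]$ satisfies*
$$f(S+u)+f(S+v)\ge f(S)+f(S+u+v)$$
*for all distinct $u,v\notin S$ with $S+u+v\in\mathcal D$. Setting $f(S)=-M3^{|S|}$ outside $\mathcal D$ makes $f$ submodular.*

*Proof.* If $S+u+v\notin\mathcal D$, the left side is at least $-2M3^{|S|+1}$. The right side is at most $M-M3^{|S|+2}$, which is no larger. ∎

### 4.2 Monotonicity on feasible sets

Fix integers $L\ge2$, $C\ge L+2$ and $r\ge1$, and put
$$Q=2^C,\qquad q=Qr,\qquad\eta=\frac1{\ln Q},\qquad\xi=1-\frac1Q.$$
Since $C\ge4$, we have $\eta<1<\eta(C-1)$. There are $L+2$ blocks, numbered from $0$ and divided into disjoint classes.

| Block | Classes | Class sizes | Threshold |
|---|---|---|---|
| $B_0$ | $Y_1,\dots,Y_{L+1}$ | $q$ each | $d_0=q$ |
| $B_i$, $1\le i\le L$ | $K_i$, $O_i$ | $\xi d_i$, $d_i$ | $d_i=C^iq$ |
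| $B_{L+1}$ | $F_1,\dots,F_L$ | $\xi d_1,\dots,\xi d_L$ | the size of the block |

Thus $\bar d=q$ and $D\le1+2\sum_{i=1}^LC^i\le3C^L$. Let $O=O_1\cup\dots\cup O_L$.

The idea is as follows. Each $O_i$ is worth $1$. The class $Y_i$ is a substitute for $O_i$, but $B_0$ has room for only one such class. The class $K_i$ is worth little, yet it removes all gain from $O_i$ once it is complete. At the set $Y_j\cup K_1\cup\dots\cup K_{j-1}$, the classes $O_1,\dots,O_j$ are therefore useless, and the elements of later classes $O_i$ have very small gains. GSEMO can hold such a solution for every $j$ at once. The classes $F_i$ fill the sizes in between.

For a set $S$, let $x_i=|S\cap K_i|/d_i$, $y_i=|S\cap O_i|/d_i$ and $z_j=|S\cap Y_j|/q$, with $x_{L+1}=y_{L+1}=0$. For $x\in[0,\xi]$ and $y,z\in[0,1]$, define
$$b(x)=1+\eta\ln(1-x),\qquad h(x,y)=\eta x+y\,b(x),$$
$$\psi(x,y)=\eta\int_0^x\left(\frac y{1-u}-1\right)^+du,$$
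$$\Phi(x,y,z)=(1-z)\,h(x,y)+z\,(1-\psi(x,y)).$$
Put $p_i=\eta(1-1/C)/d_i$, $\sigma=\eta\xi/C$ and $\pi_j=(L+1-j)\sigma$. The objective is
$$f(S)=\sum_{j=1}^{L+1}\left[\Phi(x_j,y_j,z_j)+\pi_jz_j\right]+\sum_{i=1}^Lp_i|S\cap F_i|.$$

**Lemma 4.** *The function $f$ is non-negative, submodular and feasibly monotone. Moreover, $f(OPT)\ge L$, and every feasible set disjoint from $O$ has value at most $1+4L/C$.*

*Proof.* The terms other than $\Phi$ are linear with non-negative coefficients, so it suffices to check the three properties for $\Phi$. The function $b$ decreases from $1$ to $0$ on $[0,\xi]$, and $\psi\le\eta\int_0^\xi du/(1-u)=1$. Hence $\Phi\ge0$.

Put $\theta=1-y/(1-x)$, which is non-increasing in $x$ and $y$. Then
$$\partial_x\Phi=\eta\left[(1-z)\theta^+-(-\theta)^+\right]$$
is non-increasing in $x$, $y$ and $z$. Since $\psi$ is convex in $y$, the function $\Phi$ is concave in $y$. It is affine in $z$, and its slope $1-h-\psi$ is non-increasing in $y$. This covers all second differences, so $f$ is submodular.

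Feasible sets have $x_i+y_i\le1$. In this region $\theta\ge0$, $\psi=0$ and $h\le x+y\le1$. Thus $\Phi=z+(1-z)h$ is non-decreasing there in every variable.

Finally, $O$ is feasible and $f(O)=L$. A feasible set disjoint from $O$ has value at most $1+\pi_1+2L\eta\le1+L\eta(2+1/C)\le1+4L/C$. ∎

For $1\le j\le L+1$, let *chain $j$* list the elements of
$$Y_j,\ K_1,\ F_1,\ \dots,\ K_{j-1},\ F_{j-1},\ F_j$$
in this order, where $F_{L+1}=\emptyset$. Along the chain, each element of $Y_j$, $K_i$ or $F_i$ gains $(1+\pi_j)/q$, $\eta/d_i$ or $p_i$, respectively. The part before $F_j$ has length $t_j=q+2\sum_{i<j}\xi d_i$. Let $\mathcal A$ consist of all prefixes of all chains.

**Lemma 5.** *The family $\mathcal A$ is an $r$-barrier reachable in at most $(L+1)d$ steps.*

*Proof.* Let $S$ be feasible with $1\le|S\cap O|\le r$.

*Case 1: $|S|\le q$.* Every singleton has value at most $(1+\pi_1)/q$, and those in $O$ have smaller value. By submodularity, the prefix of chain $1$ of size $|S|$ has larger value than $S$.

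*Case 2: $t_\ell\le|S|\le t_{\ell+1}$ for some $1\le\ell\le L$.* Put $p=p_\ell$ and $\Lambda(X)=f(X)-p|X|$. Let $U_i=\xi(\eta-pd_i)$ for $i\le\ell$, and $U_i=0$ for $i>\ell$. In particular, $U_\ell=\sigma=\pi_\ell-\pi_{\ell+1}$. Define
$$\Lambda^*=1-pq+\pi_{\ell+1}+\sum_{i=1}^LU_i+\sum_{i=1}^L(p_i-p)^+|F_i|.$$
The prefixes of chain $\ell$ with sizes in $[t_\ell,t_\ell+\xi d_\ell]$ have $\Lambda=\Lambda^*$. So do the prefixes of chain $\ell+1$ with sizes in $[t_\ell+\xi d_\ell,t_{\ell+1}]$. It therefore suffices to show $\Lambda(S)<\Lambda^*$.

Write $h_i=h(x_i,y_i)$ and $u_i=h_i-pd_i(x_i+y_i)$, so that $h_{L+1}=u_{L+1}=0$. We claim that

$$u_i\le U_i,\quad\text{with strict inequality if }y_i>0.\tag{5}$$

For $\ell<i\le L$, this follows from $pd_i\ge\eta(C-1)>1$ and $h_i\le x_i+y_i$. For $i\le\ell$, we have $y_i\le r/d_1=1/(CQ)$. Also $b(x_i)\le\eta Q(\xi-x_i)$, because $b(\xi)=0$ and $|b'|\le\eta Q$. Therefore
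$$y_ib(x_i)\le\frac\eta C(\xi-x_i)\le(\eta-pd_i)(\xi-x_i).$$
This gives $u_i\le U_i-pd_iy_i$ and proves (5).

Since $S$ is feasible,
$$\Lambda(S)=\sum_iu_i+\sum_jz_j(1-pq+\pi_j-h_j)+\sum_i(p_i-p)|S\cap F_i|.$$
We have $\sum_jz_j\le1$, and the coefficient of $z_{L+1}$ is $1-pq>0$. So the middle sum is at most $1-pq+\pi_j-h_j$ for some $j$. For this $j$ we have $u_j-h_j\le0$, strictly if $y_j>0$. Apply (5) to all $i\ne j$. As $S$ meets $O$, at least one of these inequalities is strict, and
$$\Lambda(S)<\Lambda^*+\pi_j-U_j-\pi_{\ell+1}.$$
For $j\ge\ell$, the definitions give $\pi_j-U_j\le\pi_{\ell+1}$. For $j<\ell$, we have $pd_j\le\eta/C$, so $U_j\ge(C-1)\sigma\ge\pi_j$. In both cases $\Lambda(S)<\Lambda^*$.

*Case 3: $|S|>t_{L+1}$.* The estimate $y_ib(x_i)\le\eta(\xi-x_i)/C$ holds for every $i\le L$ and gives $h_i\le\eta\xi$. As in Case 2, for some $j$,
$$f(S)\le1+\pi_j+\sum_{i\ne j}h_i+\sum_ip_i|F_i|\le1+L\eta\xi+\sum_ip_i|F_i|.$$
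The last step uses $\pi_{L+1}=0$ and $\pi_j\le\eta\xi$ for $j\le L$. The right side is the value of the whole chain $L+1$, which has fewer elements than $S$.

*Reachability.* Build chains $L+1,L,\dots,1$ in this order, each from $\emptyset$ by single additions. Over its first $q$ positions, chain $j$ builds a lead of $\sigma$ over chain $j+1$. It keeps this lead until position $t_j$. Over its remaining positions, the lead falls linearly by $\xi d_j(\eta/d_j-p_j)=\sigma$.

Thus a prefix of chain $j$ is worth at least the prefix of the same size in any chain $j'>j$. Values increase strictly along each chain. Hence no offspring in this sequence is strictly dominated when it is generated, and each can serve as the next parent. The final population is sealed. ∎

**Theorem 3.** *Fix integers $L\ge2$ and $C\ge L+2$. There are arbitrarily large instances with $k=L+2$, $D\le3C^L$ and submodular, feasibly monotone $f$, of each of the following kinds.*

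*(a) The function $f$ is non-negative, and GSEMO needs expected time $2^{n^{\Omega(1)}}$ to exceed $(1/L+4/C)f(OPT)$.*

*(b) The function $f$ is negative only on infeasible sets. With probability $1-o(1)$, GSEMO does not exceed $(1/L+4/C)f(OPT)$ within $n^r$ iterations, where $r\ge1$ is any integer fixed in advance.*

*Proof.* The instance above has $O(r)$ elements, so (a) follows from Lemmas 2, 4 and 5.

For (b), keep $r$, $O$ and the thresholds fixed. Enlarge each of the $3L+1$ classes $Y_j$, $K_i$, $F_i$ to $N$ elements, where $N\to\infty$. Evaluate a feasible set by capping its count in each class at the original class size and applying the original function.

On feasible sets, an addition beyond a cap gains zero. Any other addition has its original, non-negative gain at the capped counts. Hence the new function is monotone and has diminishing gains on feasible sets. Lemma 3 extends it to all sets. The value bounds of Lemma 4 still hold. The family $\mathcal A$ is still an $r$-barrier, since each feasible set is weakly dominated by its capped version.

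Each enlarged class contains a constant fraction of the elements. So for each $A\in\mathcal A$, an iteration selects $\emptyset$ and produces a set with the class counts of $A$ with probability bounded below by a positive constant. With probability $1-o(1)$, this happens for every $A\in\mathcal A$ within $\lceil\sqrt n\rceil$ iterations, and no bit of $O$ flips in that time. The population is then sealed. By (4), it stays sealed for $n^r$ further iterations with probability $1-O(1/n)$. ∎

For a class of instances, let the *ratio of GSEMO* be the supremum of the ratios that it achieves on the whole class in expected time polynomial in $n$.

**Corollary 1.** *Consider non-negative, submodular, feasibly monotone functions. On instances with $d/\bar d\le D$, the ratio of GSEMO is $(1+o(1))\ln\ln D/\ln D$ as $D\to\infty$. On instances with $k$ blocks, it is $(1+o(1))/k$ as $k\to\infty$.*

*Proof.* For the first claim, use Theorem 1(a) with $R=\lceil\ln D/(\ln\ln D)^2\rceil$, and Theorem 3(a) with $C=\lceil\ln D\rceil$ and $L=\lfloor\log_C(D/3)\rfloor$. For the second, use Theorem 1(b), and Theorem 3(a) with $L=k-2$ and $C=k^2$. ∎

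By Theorem 1(c), the loss of a constant ratio is caused by negative gains on infeasible sets of size at most $d$, although GSEMO never uses the values of those sets.

### 4.3 Monotonicity up to a given size

We now turn to arbitrary algorithms, which may query $f$ on any set. Fix $\tau\in[0,1]$. We use two choices of a function $F$, a domain $\Omega$ and a constant $\kappa$.

**(A)** Let $\kappa=0$, $\Omega=[0,1+\tau]\times[0,1]$, and
$$\beta(x)=\begin{cases}e^{-x},&x\le\tau,\\e^{-\tau}(1+\tau-x),&x\ge\tau,\end{cases}\qquad F(x,y)=y\beta(x)+\int_0^x\beta(t)\,dt.$$

**(B)** Let $\kappa=1/5$ and $\Omega=\{(x,y):0\le x/4\le y\le1\}$. With $u=3(4-x)/11$, let
$$\beta(x)=\begin{cases}1-x,&x\le1/3,\\\frac{11}{12}u^4-\frac14,&x\ge1/3,\end{cases}\qquad F_0(x,y)=y\beta(x)+\int_0^x\left(\beta(t)-\frac t4\beta'(t)\right)dt,$$
and put $F=F_0+\tau(x+y)$.

**Lemma 6.** *In both cases, $F$ is non-negative and continuously differentiable on $\Omega$. Its two partial derivatives are non-increasing in both variables, non-negative when $x+y\le1+\tau$, and equal when $y=\kappa(x+y)$. The ratio $F(1-\kappa,\kappa)/F(0,1)$ equals $\rho(\tau)$ in (A), and is less than $(0.617+\tau)/(1+\tau)$ in (B).*

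*Proof.* In (A), we have $\partial_yF=\beta$ and
$$\partial_xF=\begin{cases}e^{-x}(1-y),&x\le\tau,\\e^{-\tau}(1+\tau-x-y),&x\ge\tau.\end{cases}$$
The stated properties follow directly. Also $F(0,1)=1$ and $F(1,0)=1-e^{-\tau}+e^{-\tau}(1-\tau^2)/2=\rho(\tau)$.

In (B), we have $\beta'=-1$ for $x\le1/3$ and $\beta'=-u^3$ for $x\ge1/3$. Thus $\partial_yF_0=\beta$ is non-increasing, and
$$\partial_xF_0=\beta+(y-x/4)\beta'=\begin{cases}1-3x/4-y,&x\le1/3,\\(1-y)u^3-1/4,&x\ge1/3.\end{cases}$$
This is continuous, non-increasing in both variables, and equal to $\beta$ when $y=x/4$. Since $-1\le\beta'\le0$, we have $\partial_yF_0\ge\partial_xF_0\ge1-x-y$ on $\Omega$. So the derivatives of $F$ are non-negative when $x+y\le1+\tau$.

Next, $\partial_xF_0(x,1)\ge-1/4$ gives $F_0(x,1)\ge1-x/4\ge0$. Along $y=x/4$, the function $F_0$ has derivative $5\beta/4$. It is therefore concave on this segment, and non-negative because it is so at both ends. As $F_0$ is affine in $y$, it is non-negative on $\Omega$. Finally, $F_0(0,1)=1$ and
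$$F_0\left(\tfrac45,\tfrac15\right)=\frac54\left[\frac5{18}+\frac{121}{180}\left(1-\left(\frac{48}{55}\right)^5\right)-\frac7{60}\right]<0.617.\qquad∎$$

**Theorem 4.** *Fix $\tau\in[0,1]$ and $\varepsilon>0$. There is $c>0$ such that the following holds for all thresholds with sufficiently large sum $d$, and every randomized algorithm that makes at most $e^{cd}$ queries and returns a feasible set. There are instances with these thresholds, $n=O(d)$, and submodular $f$ that is monotone up to size $(1+\tau)d$, of each of the following kinds.*

*(a) The function $f$ is negative only above size $(1+\tau)d$. With probability at least $1-e^{-cd}$, the algorithm achieves ratio at most $\rho(\tau)+\varepsilon$.*

*(b) The function $f$ is non-negative. With probability at least $1-e^{-cd}$, the algorithm achieves ratio at most $(0.617+\tau)/(1+\tau)+\varepsilon$.*

*Proof.* Use (A) for (a) and (B) for (b). Let $\delta>0$ be small, and put $N=\lceil4/\delta\rceil$ in (a) and $N=5$ in (b). Block $B_i$ consists of $d_i$ cells of $N$ elements. Form a feasible set $O$ by choosing one element from each cell, uniformly and independently.

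For a set $S$, put $x=|S\setminus O|/d$, $y=|S\cap O|/d$ and $s=x+y$. Define
$$\tilde x=\min\{(1-\kappa)s,\ x+\delta\},\qquad\tilde y=\max\{\kappa s,\ y-\delta\},\qquad f_O(S)=F(\tilde x,\tilde y).$$
In (a), use this formula only for $s\le1+\tau$, and extend it by Lemma 3 with $M=\max_\Omega F$. The extended values do not depend on $O$. Wherever the formula is used, $\tilde x+\tilde y=s$ and $(\tilde x,\tilde y)\in\Omega$.

The gradient of $(x,y)\mapsto F(\tilde x,\tilde y)$ equals $(\nabla F)(\tilde x,\tilde y)$. Where $y-\delta\ge\kappa s$, this holds because the change of variables is a translation. Elsewhere it holds because the two partial derivatives of $F$ agree at $((1-\kappa)s,\kappa s)$. Both $\tilde x$ and $\tilde y$ are non-decreasing in $x$ and $y$. Lemma 6 now shows that $f_O$ is submodular and monotone up to size $(1+\tau)d$, with the stated signs.

Let $f^*(S)=F((1-\kappa)s,\kappa s)$, with the same extension in (a). This function is independent of $O$. If $f_O(S)\ne f^*(S)$, then the formula applies to $S$ and $y>\kappa s+\delta$. For a fixed set to which the formula applies, $dy$ is a sum of $d$ independent indicators, and $\mathbb E[y]=s/N\le\kappa s+\delta/2$. By Hoeffding's inequality,
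$$\Pr[f_O(S)\ne f^*(S)]\le e^{-\delta^2d/2}.$$

Fix the random bits of the algorithm and run it on $f^*$. Put $c=\delta^2/5$. For large $d$, a union bound shows that $f_O$ and $f^*$ agree on all queries and on the output with probability at least $1-e^{-cd}$. The run on $f_O$ then returns the same set, whose value is at most $F(1-\kappa,\kappa)$. By averaging, some fixed $O$ has this property with probability at least $1-e^{-cd}$ over the random bits. Since $f_O(O)=F(\delta,1-\delta)$ tends to $F(0,1)$ as $\delta\to0$, Lemma 6 gives both ratios. ∎

Part (a) matches Theorem 2(b). The bound in (b) is below $1-1/e$ for $\tau\le1/25$ and small $\varepsilon$. So when $D\ge25$, non-negativity and $\epsilon_{d+\bar d}=0$ together do not allow ratio $1-1/e$ with subexponentially many queries.

For GSEMO, the bound $\rho(\tau)$ needs no negative values. A similar instance limits the factor in (1) when the additive term is present.

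**Theorem 5.** *Fix $\varepsilon\in(0,1)$, $\tau\in[0,1]$ and $D\ge2$. Consider any thresholds with sufficiently large sum $d$.*

*(a) There is a non-negative submodular $f$, monotone up to size $(1+\tau)d$, on which GSEMO needs expected time $2^{n^{\Omega(1)}}$ to exceed $(\rho(\tau)+\varepsilon)f(OPT)$.*

*(b) If $d/\bar d=D$, there is a non-negative submodular $f$ on which GSEMO needs expected time $2^{n^{\Omega(1)}}$ to exceed*
$$(2+4\varepsilon)\frac{\bar d}d\left[f(OPT)-(\bar d-1)\epsilon_{d+\bar d}\right].$$

*Proof.* The ground set consists of disjoint feasible sets $K$ and $O$, with $|O|=d$. Put $x=|S\cap K|/d$ and $y=|S\cap O|/d$. In both parts, $f(O)=1$ and the values increase strictly along the prefixes of a fixed ordering of $K$. We show that these prefixes form an $r$-barrier with $r=\Omega(d)$. It is reachable in $|K|\le d$ steps, so Lemma 2 applies.

(a) Let $|K|=d$ and $f(S)=F(x,y)+\varepsilon x$, with $F$ from (A). Lemma 6 gives the required properties, and $f(K)=\rho(\tau)+\varepsilon$. Let $S$ be feasible with $0<y\le\varepsilon$. Since $|\beta'|\le1$, the value of the prefix of size $|S|$ exceeds $f(S)$ by
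$$\int_x^{x+y}\beta(t)\,dt-y\beta(x)+\varepsilon y\ge\varepsilon y-y^2/2>0.$$

(b) Let $\theta=2/D$, $|K|=\theta d=2\bar d$, and
$$f(S)=(1+\varepsilon)x-\frac{x^2}{2\theta}+y\left(1-\frac x\theta\right).$$
This function is non-negative and submodular. Every marginal gain is at least $-1/(\theta d)=-1/(2\bar d)$, so the bracket in the statement is at least $1/2$. Hence $f(K)=\theta/2+\varepsilon\theta$ is at most the stated value.

Let $0<y\le\varepsilon\theta$. If $x+y\le\theta$, the value of the prefix of size $|S|$ exceeds $f(S)$ by $\varepsilon y-y^2/(2\theta)>0$. Otherwise $|K|<|S|$ and $f(K)-f(S)\ge(\theta-x)(\varepsilon-y/\theta)\ge0$. ∎

For $k=1$, bound (1) has factor $1-1/e$ and index $2d$. Since $\rho'(\tau)=e^{-\tau}(1-\tau)^2/2$, part (a) shows that this index cannot be lowered to $(2-\delta)d$ for any fixed $\delta>0$.

## 5 Conclusion

For non-negative submodular functions that are monotone on the feasible sets of a partition matroid, we determined the ratio of GSEMO up to a factor $1+o(1)$, both in $d/\bar d$ and in $k$. It tends to zero, while GREEDY retains $1/2$. Under a cardinality constraint, monotonicity up to size $(1+\tau)d$ gives the optimal ratio $\rho(\tau)$ when larger sets may have negative values.

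Our GSEMO-specific lower bounds for non-negative functions concern expected time, the measure used in [1]. They rest on events of small probability and do not exclude better guarantees with restarts. Whether Theorem 3(b) holds for non-negative functions remains open, as does the optimal ratio for non-negative functions that are monotone up to size $(1+\tau)d$ with $\tau<1$.
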